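\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\mc}[1]{{\mathcal #1}}
\newcommand{\bb}[1]{{\mathbb #1}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\rms}{\mathrm{s}}
\newcommand{\Tr}{\mathrm{Trace}}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}

\begin{document}

\title[Structured conditioning of functions and invariant subspaces]{Structured conditioning of functions and invariant subspaces of real Hamiltonian matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when the unstructured and the structured condition numbers, in the Frobenius norm, are comparable for odd functions and for Lagrangian invariant subspaces of real Hamiltonian matrices. For an odd real holomorphic function, four inertia indices of its Loewner kernel decide whether their ratio is bounded independently of the order, bounded for each order only, or unbounded for a fixed order. The last case occurs for all odd polynomials of degree at least seven, and also for the exponential. For simple Lagrangian invariant subspaces with given numbers of stable and unstable eigenvalues, the ratio is unbounded if and only if both numbers are at least two and their sum is at least five. For matrices of norm one, the structured condition number of such a subspace can be of the order of the power $3/4$ of the unstructured one, and it is never less than a constant times the square root.
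\end{abstract}

\maketitle
\thispagestyle{empty}

\section{Introduction}
\label{sec:1}

An algorithm for Hamiltonian matrices is strongly backward stable if its output is exact for a nearby Hamiltonian matrix \cite{B87}. Much work has gone into such algorithms, mainly because of their use in control theory; see \cite{BKM05}. To first order, the accuracy that they guarantee beyond ordinary backward stability is the ratio of the unstructured to the structured condition number. We call this ratio the \emph{gain}, and we measure all perturbations in the Frobenius norm.

For simple eigenvalues the gain is small. The formulae of Butt\`a and Noschese \cite{BuN12} show that it is at most $2$ for every real Hamiltonian matrix; see also \cite{KKT06}. The reason is that the worst unstructured perturbation has rank one, and a matrix of rank one always has a large Hamiltonian component. This reason is not available for the other objects that one computes from a Hamiltonian matrix, namely invariant subspaces and matrix functions.

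Byers and Kressner \cite{BK06} reduced the case of a Lagrangian invariant subspace to a question studied by Byers and Nash \cite{ByN87}: is the minimum of $\|A^TX+XA\|_F/\|X\|_F$ attained at a symmetric matrix? Byers and Nash proved that it is when $A$ is stable. They found that it is not in general, but their counterexamples led them to suggest that symmetric matrices are nearly optimal. (The corresponding conjecture on the maximum was recently disproved in \cite{KV26}.) For matrix functions, Davies \cite{D04} proved that odd and even functions of complex Hamiltonian matrices have gain one. For structures defined by a bilinear form, such as the real Hamiltonian one, he gave bounds for the gain in the cases where equality is not guaranteed. Algorithms for these condition numbers are given in \cite{ANT19}. We know of no earlier result that decides, for either problem, whether the gain is uniformly bounded.

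Here we show that it is not, and we identify the cases in which it is. For an odd function $f$ the answer depends only on the numbers of positive and negative squares of the kernel $(f(\lambda)+f(\mu))/(\lambda+\mu)$, counted by parity. For instance, the gain of $\tanh$ is one, the gain of $\tan$ is bounded for each order but not uniformly in the order, and the gain of $z^7$ is unbounded for a fixed order. The exponential behaves like $z^7$, even on diagonalizable matrices with purely imaginary spectrum. For Lagrangian subspaces, the suggestion of Byers and Nash is correct if $A$ has order at most four, or if all its eigenvalues but one lie on the same side of the imaginary axis. It fails for every other indefinite inertia. We also prove, for every simple invariant subspace of a real Hamiltonian matrix, that the structure saves at most half of the digits lost to ill-conditioning, up to an additive constant. In an explicit example it saves a quarter of them.

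Section \ref{sec:2} contains the classification of odd functions, and Section \ref{sec:3} deals with invariant subspaces. Examples are worked out in Section \ref{sec:4}, and Section \ref{sec:5} lists what remains open.

\section{Structured conditioning of matrix functions}
\label{sec:2}

We first fix the notation. Let $J=\left(\begin{smallmatrix}0&I_n\\-I_n&0\end{smallmatrix}\right)$ and $\omega(u,v)=u^TJv$. A real matrix $H$ of order $2n$ is Hamiltonian [skew-Hamiltonian] if $HJ$, or equivalently $JH$, is symmetric [skew-symmetric]. The two spaces are orthogonal complements for $\lan X,Y\ran=\Tr(X^TY)$. The first is denoted by $\mc H$, and the projection of $X$ onto it by $X|_{\mc H}$. We write $\|X\|_*$ for the sum of the singular values of $X$, and $E_{ij}=e_ie_j^T$.

Let $\Phi$ be a linear map on $\bb R^{d\times d}$. We denote by $\|\Phi\|$ its norm induced by the Frobenius norm, and by $\|\Phi\|_\rms$ the norm of its restriction to the symmetric matrices. Its \emph{Choi form} (cf.\ \cite{C75}) is the bilinear form $\beta$ on $\bb R^{d\times d}$ defined by
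\[
\beta(uv^T,u'v'^T)=b(u,v;u',v'):=u^T\Phi(vv'^T)u'\;.
\]
Every bilinear form is the Choi form of exactly one map. Let $|\Phi|$ be the maximum of $|b|$ over unit vectors. The map $\Phi$ vanishes on the symmetric matrices if and only if
\begin{equation}
\label{alt}
b(u,v;u',v')=-b(u,v';u',v)\;.
\end{equation}
It commutes with transposition if and only if $\beta$ is symmetric. In that case $\|\Phi\|$ is attained at a symmetric or at a skew-symmetric matrix, and we let $\nu(\beta)$ be the smaller of the numbers of positive and of negative squares of $\beta$. For $d=2$, the maps with both properties are
\begin{equation}
\label{det}
\Phi(X)=\frac\tau2(X-X^T)\;,\qquad \beta(U,U)=\tau\det U\;,\qquad \tau\in\bb R\;.
\end{equation}

The case $\nu(\beta)=0$ of the next result is the familiar fact that a completely positive map attains its norm at a positive semidefinite matrix.

\begin{proposition}
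\label{prop:1}
If $\Phi$ commutes with transposition, then
\begin{equation}
\label{two}
\|\Phi\|\le d\,|\Phi|\;,\qquad \|\Phi\|\le\|\Phi\|_\rms+2\nu(\beta)\,|\Phi|\;.
\end{equation}
If moreover $\nu(\beta)\le1$, then $\|\Phi\|\le7\|\Phi\|_\rms$.
\end{proposition}

\proof
By the singular value decomposition, both $|\lan Y,\Phi(X)\ran|$ and $|\beta(X,Y)|$ are at most $|\Phi|\,\|X\|_*\|Y\|_*$. This gives the first inequality.

Changing the sign of $\Phi$, we may assume that $\beta$ has $\nu(\beta)$ negative squares. Write $\beta(U,U)=\sum_k\epsilon_k\lan A_k,U\ran^2$ with $\epsilon_k=\pm1$, so that $\Phi(X)=\sum_k\epsilon_kA_kXA_k^T$. Let $K,L$ be skew-symmetric of unit Frobenius norm, and put $S=(K^TK)^{1/2}$, $T=(L^TL)^{1/2}$. As $K,L$ are normal, $K=S^{1/2}OS^{1/2}$ and $L=T^{1/2}O'T^{1/2}$ with contractions $O,O'$. Let $C_k=T^{1/2}A_kS^{1/2}$, and consider the symmetric operator $B=\sum_k\epsilon_kC_k\lan C_k,\cdot\ran$ on $\bb R^{d\times d}$. Then
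\[
\Tr(B)=\lan T,\Phi(S)\ran\le\|\Phi\|_\rms\;,\qquad
\lan L,\Phi(K)\ran=\sum_k\epsilon_k\lan C_k,O'^TC_kO\ran\le\|B\|_*\;,
\]
because the last sum is the trace of the product of $B$ with the contraction $U\mapsto O'^TUO$. The quadratic form of $B$ at $U$ is that of $\beta$ at $T^{1/2}US^{1/2}$, and $\|T^{1/2}US^{1/2}\|_*\le\|U\|_F$ by H\"older's inequality with exponents $4,2,4$. Hence $B$ has at most $\nu(\beta)$ negative eigenvalues, each of modulus at most $|\Phi|$. Thus $\|B\|_*\le\Tr(B)+2\nu(\beta)|\Phi|$, which proves the second inequality.

Finally, let $\nu(\beta)\le1$ and $d\ge2$. Given unit vectors $u,u',v,v'$, choose $d\times2$ matrices $P,Q$ with orthonormal columns whose ranges contain $u,u'$ and $v,v'$, respectively. Write the map $X\mapsto P^T\Phi(QXQ^T)P$ as the sum of a map \eqref{det} and a map $\Psi$ that vanishes on the skew-symmetric matrices. The form $\tau\det U$ has the eigenvalues $\pm\tau/2$, each twice. The matrix of the Choi form of $\Psi$ has the same entries as the matrix of $\Psi$, so its Frobenius norm is at most $\sqrt3\|\Phi\|_\rms$. The sum of the two forms is a restriction of $\beta$, hence it does not have inertia $(2,2)$. By Weyl's inequality, $|\tau|/2\le\sqrt3\|\Phi\|_\rms$. The skew-symmetric parts of $uu'^T$ and $vv'^T$ have norm at most $1/\sqrt2$, so
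\[
|b(u,v;u',v')|\le\|\Phi\|_\rms+|\tau|/2\le3\|\Phi\|_\rms\;.
\]
The last claim now follows from \eqref{two}.
\qed

\medskip
Let $\Omega\subset\bb C$ be a nonempty open set, symmetric with respect to both axes. Let $f$ be holomorphic on $\Omega$ and real, that is, $f(\bar z)=\overline{f(z)}$. For $H\in\mc H$ with spectrum in $\Omega$, let $\kappa(f,H)$ be the norm of the Fr\'echet derivative $Df(H)$, and $\kappa_{\mc H}(f,H)$ the norm of its restriction to $\mc H$. We denote by $\gamma_n(f)$ the least $\gamma\ge1$ such that
\[
\kappa(f,H)\le\gamma\,\kappa_{\mc H}(f,H)
\]
for all such $H$ of order at most $2n$, with $\gamma_n(f)=\infty$ if there is none. By continuity it suffices to consider diagonalizable $H$.

A \emph{weight} is a finitely supported function $m\colon\Omega\to\bb C$ with $m(\bar\lambda)=\overline{m(\lambda)}$. It is \emph{balanced} if $\sum_\lambda m(\lambda)=0$; every odd weight is balanced. On the real vector space of weights we consider the real bilinear form
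\[
g(m,m')=\sum_{\lambda,\mu}f[\lambda,-\mu]\,m(\lambda)\,m'(\mu)\;,
\]
where $f[\cdot,\cdot]$ is the divided difference, or Loewner kernel, of $f$.

Suppose that $f$ is odd, so that $f(H)$ is again Hamiltonian. Then $f[\lambda,-\mu]=(f(\lambda)+f(\mu))/(\lambda+\mu)$. The form $g$ is symmetric, and odd weights are orthogonal to even weights. Let $p_o$ [$q_o$] be the supremum of the dimensions of the spaces of odd weights on which $g$ is positive [negative] definite. Define $p_e,q_e$ in the same way with balanced even weights, and put
\[
\iota(f)=(p_o,q_o,p_e,q_e)\;,\qquad \nu(f)=\min\{p_o+p_e,\;q_o+q_e\}\;.
\]
These numbers may be infinite. We say that $f$ is \emph{critical} if, componentwise,
\begin{equation}
\label{crit}
\iota(f)\ge(1,2,1,0)\quad\text{or}\quad\iota(f)\ge(2,1,0,1)\quad\text{or}\quad\iota(f)\ge(0,0,3,3)\;.
\end{equation}

\begin{theorem}
\label{teo:1}
There is an absolute constant $C$ such that the following holds for every $\Omega$ as above and every odd real holomorphic function $f$ on $\Omega$.
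\\
1) If $f$ is critical, then $\gamma_n(f)=\infty$ for all sufficiently large $n$.
\\
2) If $f$ is not critical, then
\[
\gamma_n(f)\le C\min\{n,\,1+\nu(f)\}\quad\text{for all }n\;,\qquad
\sup_n\gamma_n(f)\ge C^{-1}\sqrt{1+\nu(f)}\;.
\]
3) If $g$ is semidefinite on the space of all weights, then $\gamma_n(f)=1$ for all $n$.

In particular, the gain is bounded for each order if and only if $f$ is not critical. It is bounded independently of the order if and only if, in addition, $\nu(f)<\infty$.
\end{theorem}

\begin{remark}
\label{rem:1}
Classifying functions by the negative squares of such a kernel goes back to Kre\u\i n and Langer \cite{KL77}. The vectors in \eqref{crit} come from three \emph{model forms}: $\beta(U,U)=\pm\det U$ on $\bb R^{2\times2}$, and
\begin{equation}
\label{vol}
b(u,v;u',v')=\det(u,v,u',v')
\end{equation}
on $\bb R^{4\times4}$. All three satisfy \eqref{alt}, and for all three the symmetric matrices are orthogonal to the skew-symmetric ones. The vectors in \eqref{crit} list their inertias on these two subspaces. Indeed, \eqref{vol} vanishes on the symmetric matrices and is a multiple of the Pfaffian on the skew-symmetric ones.
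\end{remark}

To prepare the proof, let $H\in\mc H$ be diagonalizable, with spectral projectors $P_\lambda$, and put $M_\lambda=JP_\lambda$. From $H^TJ=-JH$ we get $P_\lambda^TJ=JP_{-\lambda}$, that is, $M_\lambda^T=-M_{-\lambda}$. Since $Df(H)E=\sum f[\lambda,\mu]P_\lambda EP_\mu$ (see \cite[Chapter 3]{H08}), we have
\begin{equation}
\label{Phi}
\Phi_H(X):=-J\,Df(H)(XJ)=\sum_{\lambda,\mu}f[\lambda,-\mu]\,M_\lambda XM_\mu^T\;.
\end{equation}
Clearly $\kappa(f,H)=\|\Phi_H\|$ and $\kappa_{\mc H}(f,H)=\|\Phi_H\|_\rms$. The Choi form of $\Phi_H$ is
\begin{equation}
\label{pull}
\beta(U,U')=g(m_U,m_{U'})\;,\qquad m_U(\lambda)=\Tr(U^TM_\lambda)\;.
\end{equation}
The weight $m_U$ is odd if $U$ is symmetric and even if $U$ is skew-symmetric. It is balanced if and only if $\lan U,J\ran=0$.

Conversely, every family of balanced weights with these parities arises in the limit. Here $f$ need not be odd.

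\begin{proposition}
\label{prop:2}
Let $\Lambda\subset\Omega$ be a nonempty finite set, symmetric with respect to both axes. Let $U\mapsto m_U$ be a linear map from $\bb R^{r\times r}$ to the balanced weights supported in $\Lambda$, which sends symmetric matrices to odd weights and skew-symmetric matrices to even weights. Let $\Psi$ be the map with Choi form $g(m_U,m_{U'})$. Then there are diagonalizable matrices $H_t\in\mc H$ of order $2r|\Lambda|$, with spectrum $\Lambda$, such that
\[
t^{-4}\kappa(f,H_t)\to\|\Psi\|\;,\qquad t^{-4}\kappa_{\mc H}(f,H_t)\to\|\Psi\|_\rms\qquad\text{as }t\to\infty\;.
\]
\end{proposition}

\proof
Define $N_\lambda\in\bb C^{r\times r}$ by $(N_\lambda)_{ij}=m_{E_{ij}}(\lambda)$. Then $N_{\bar\lambda}=\overline{N_\lambda}$, $N_\lambda^T=-N_{-\lambda}$, $\sum_\lambda N_\lambda=0$, and $\Psi(X)=\sum f[\lambda,-\mu]N_\lambda XN_\mu^T$.

Let $Y$ be the real space of functions $x\colon\Lambda\to\bb C^r$ with $x(\bar\lambda)=\overline{x(\lambda)}$. Its dimension is $n=r|\Lambda|$. On $Y\times Y$ take the symplectic form
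\[
\omega\big((x,y),(x',y')\big)=\sum_\lambda\big(y(\lambda)^Tx'(\lambda)-y'(\lambda)^Tx(\lambda)\big)\;.
\]
The operator $H$ that multiplies $x(\lambda)$ by $\lambda$ and $y(\lambda)$ by $-\lambda$ is Hamiltonian and diagonalizable. Its projector $P_\lambda$ retains the components $x(\lambda)$ and $y(-\lambda)$. For $j=1,\dots,r$ let $w_j=(x_j,y_j)$, where $x_j(\lambda)=e_j$ and $y_j(\lambda)=\frac12N_\lambda^Te_j$. These vectors are linearly independent, and
\[
\omega(w_i,P_\lambda w_j)=\tfrac12(N_\lambda)_{ij}-\tfrac12(N_{-\lambda})_{ji}=(N_\lambda)_{ij}\;.
\]
Summing over $\lambda$ gives $\omega(w_i,w_j)=0$. Hence $w_1,\dots,w_r$ are the first vectors of a basis in which $\omega$ has the matrix $J$. In this basis $N_\lambda$ is the leading $r\times r$ block of $M_\lambda$.

Let $H_t=D_t^{-1}HD_t$, with the symplectic matrix $D_t=\mathrm{diag}(tI_r,I_{n-r},t^{-1}I_r,I_{n-r})$. This replaces $M_\lambda$ by $D_tM_\lambda D_t$, and $t^{-2}D_tM_\lambda D_t\to\mathrm{diag}(N_\lambda,0)$. By \eqref{Phi}, $t^{-4}\Phi_{H_t}(X)\to\mathrm{diag}(\Psi(X_{11}),0)$, where $X_{11}$ is the leading $r\times r$ block of $X$. The claim follows.
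\qed

\medskip
The next result says that the model forms are the only obstructions, uniformly in the order.

\begin{proposition}
\label{prop:3}
There is an absolute constant $C_0$ such that $|\Phi_H|\le C_0\|\Phi_H\|_\rms$ whenever $f$ is odd and not critical, and $H\in\mc H$ is diagonalizable with spectrum in $\Omega$.
\end{proposition}

\proof
By \eqref{pull} and the orthogonality of odd and even weights, the form $b$ of $\Phi_H$ satisfies
\begin{equation}
\label{sym}
b(u,v;u',v')=b(u',v';u,v)=b(v,u;v',u')\;.
\end{equation}
Define the \emph{slices} $R(u,v)$ by $b(u,v;u',v')=\omega(u',R(u,v)v')$. Their spectral norms are at most $|\Phi_H|\,\|u\|_2\|v\|_2$. They are linear combinations of the $P_\mu$, so they commute.

Suppose that the claim is false. After scaling, there are noncritical odd functions $f_k$ and matrices $H_k$, of orders $2n_k$, whose maps $\Phi_k$ satisfy $|\Phi_k|=1$ and $\|\Phi_k\|_\rms\to0$. Fix a free ultrafilter on $\bb N$, along which all limits are taken. Let $V$ be the ultraproduct of the spaces $\bb R^{2n_k}$, that is, the Hilbert space of bounded sequences modulo those whose norms tend to zero \cite{H80}. The forms $\omega$ and $b$ and the slices are uniformly bounded, so they pass to $V$. On $V$ the form $\omega$ is nondegenerate, the form $b$ is nonzero and satisfies \eqref{alt} and \eqref{sym}, and the slices commute. By \eqref{alt}, $R(u,v)v'=-R(u,v')v$. In particular $R(u,v)v=0$, and so
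\begin{equation}
\label{nil}
R(u,v)^2v'=-R(u,v)R(u,v')v=-R(u,v')R(u,v)v=0\;.
\end{equation}

We first find $x_1,\dots,x_r\in V$ such that the form $\beta_0(E_{ij},E_{hl})=b(x_i,x_j;x_h,x_l)$ on $\bb R^{r\times r}$ is a nonzero multiple of a model form. There are two cases.

(a) If $b(x_1,x_1;x_2,x_2)\ne0$ for some $x_1,x_2$, we take $r=2$ and use \eqref{det}.

(b) Otherwise, polarization gives $b(x,x;u,v)=-b(x,x;v,u)$ for all $x,u,v$, so $b(x,x;u,v)=0$ by \eqref{sym}. Thus $b$ changes sign when its first two arguments are exchanged. The same holds for the last two by \eqref{sym}, and for the second and the fourth by \eqref{alt}. Hence $b$ is alternating, and we take $r=4$ and any four vectors on which it is not zero.

The corresponding weights need not be balanced, and we now construct a correction. By \eqref{nil}, the $R(x_i,x_j)$ are finitely many commuting nilpotent operators. They therefore have a common null vector $z\ne0$ in every nonzero subspace that is invariant under all of them. In case (b) we take any such $z$, and then $b(y,y;z,z)=0$ for all $y$. In case (a) we take $z=Sw$ in the range of $S=R(x_1,x_1)\ne0$. By \eqref{sym} we have $\omega(u,Sv)=\omega(v,Su)$, so again
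\[
b(y,y;z,z)=\omega\big(Sw,SR(y,y)w\big)=\omega\big(R(y,y)w,S^2w\big)=0\;.
\]
Choose $y$ with $\omega(y,z)=1$. By \eqref{det}, $b$ vanishes on the span of $y$ and $z$. By the choice of $z$ and \eqref{sym}, also $b(x_i,x_j;y,z)=b(x_i,x_j;z,y)=0$.

Let $(x_{i,k})$, $(y_k)$, $(z_k)$ be sequences representing these vectors. For $U\in\bb R^{r\times r}$ put
\[
U_k=\sum_{i,j}U_{ij}\,x_{i,k}x_{j,k}^T-s_k(U)\,(y_kz_k^T-z_ky_k^T)\;,
\]
where $s_k(U)$ is determined by $\lan U_k,J\ran=0$. Since $\omega(y_k,z_k)\to1$, the linear functionals $s_k$ are defined and uniformly bounded on a set belonging to the ultrafilter. They vanish on symmetric matrices. Hence the weight \eqref{pull} of $U_k$ is balanced, odd if $U$ is symmetric, and even if $U$ is skew-symmetric. By the previous paragraph, the Choi forms $\beta_k$ of $\Phi_k$ satisfy $\beta_k(U_k,U_k)\to\beta_0(U,U)$. Definiteness on a subspace of $\bb R^{r\times r}$ is an open condition. By Remark \ref{rem:1}, some $f_k$ is therefore critical, which is a contradiction.
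\qed

\medskip\noindent
{\it Proof of Theorem \ref{teo:1}}.
Part 3) follows from \eqref{pull} and \eqref{two}. The balanced weights have codimension one, so the form \eqref{pull} has $\nu(\beta)\le\nu(f)+1$. The upper bound in 2) thus follows from \eqref{two} and Proposition \ref{prop:3}.

For the lower bounds, let $\beta_0$ be a symmetric form on $\bb R^{r\times r}$ for which symmetric and skew-symmetric matrices are orthogonal. Assume that its inertias on these subspaces are at most $(p_o,q_o)$ and $(p_e,q_e)$, componentwise. The sum of a positive definite subspace of dimension $p$ and a negative definite subspace of dimension $q$ has inertia $(p,q)$. Hence, by Sylvester's law, $\beta_0(U,U')=g(m_U,m_{U'})$ for a map $U\mapsto m_U$ as in Proposition \ref{prop:2}. If $f$ is critical we can take a model form for $\beta_0$. Then $\Psi\neq0$ and $\|\Psi\|_\rms=0$, which proves 1).

Now let $f$ be noncritical. Replacing $f$ by $-f$ if necessary, we have $p_e\le2$, and so $p_o\ge\nu(f)-2$. Let $m,m'$ be odd weights such that the even weights $\lambda m$ and $m'/\lambda$ are balanced, the latter being set to zero at $\lambda=0$. The identity $(\lambda+\mu)f[\lambda,-\mu]=f(\lambda)+f(\mu)$ gives $g(m,m')=-g(\lambda m,m'/\lambda)$. Only one linear condition was imposed on each of $m,m'$. Comparing ranks, we get $p_o+q_o\le p_e+q_e+2$, whence $q_e\ge\nu(f)-6$.

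Let $r\ge 2$ be even with $r^2+6\le\nu(f)$. With $J$ of order $r$, consider
\[
\Psi(X)=X^T+\lan J,X\ran J\;,\qquad \beta_0(U,U)=\lan U,U^T\ran+\lan U,JUJ^T\ran\;.
\]
Here $\beta_0$ is the Choi form of $\Psi$. It is positive semidefinite on the symmetric matrices and negative semidefinite on the skew-symmetric ones, and these subspaces are orthogonal. As $p_o,q_e\ge r^2$, Proposition \ref{prop:2} applies. Since $\|\Psi\|_\rms=1$ and $\Psi(J)=(r-1)J$, we obtain $\sup_n\gamma_n(f)\ge r-1$. Together with $\gamma_n(f)\ge1$, this gives the lower bound in 2).
\qed

\begin{remark}
\label{rem:2}
If $f$ is even, \eqref{Phi} shows that $\Phi_H$ is skew-adjoint and exchanges symmetric and skew-symmetric matrices, so the gain is one. If $f$ is arbitrary, the images of a symmetric matrix under the maps \eqref{Phi} of its odd and even parts are orthogonal. Hence $\gamma_n(f)\le1+\gamma_n(f_{\mathrm{odd}})$, and Theorem \ref{teo:1} gives upper bounds for every function whose odd part is not critical.
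\end{remark}

\section{Structured conditioning of invariant subspaces}
\label{sec:3}

Let $\mc X\subset\bb R^{2n}$ be a nontrivial invariant subspace of $H\in\mc H$. Let $(Q\;\,Q_\perp)$ be an orthogonal matrix such that the columns of $Q$ span $\mc X$, and put $A=Q^THQ$, $B=Q_\perp^THQ_\perp$. The subspace is \emph{simple} if the operator $T(Z)=BZ-ZA$ is invertible. Then $H+tE$ has an invariant subspace spanned by $Q-tQ_\perp T^{-1}(Q_\perp^TEQ)+O(t^2)$, and the condition numbers of $\mc X$ are \cite{BK06}
\[
c(\mc X)=\|T^{-1}\|\;,\qquad
c_{\mc H}(\mc X)=\max\left\{\|T^{-1}(Q_\perp^TEQ)\|_F\colon E\in\mc H,\;\|E\|_F=1\right\}.
\]
The subspace is \emph{Lagrangian} if it has dimension $n$ and $Q^TJQ=0$. In this case we take $Q_\perp=J^TQ$. Then $B=-A^T$, and $E\mapsto Q_\perp^TEQ$ maps the unit ball of $\mc H$ onto that of the symmetric matrices. Since $-T$ is the adjoint of the Lyapunov operator $L_A(X)=AX+XA^T$,
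\begin{equation}
\label{lyap}
c(\mc X)=\|L_A^{-1}\|\;,\qquad c_{\mc H}(\mc X)=\|L_A^{-1}\|_\rms\;.
\end{equation}
Every real $A$ with $L_A$ invertible occurs, for $H=\mathrm{diag}(A,-A^T)$. Such a matrix has no purely imaginary eigenvalue. We denote by $\rho(n_+,n_-)$ the supremum of $c(\mc X)/c_{\mc H}(\mc X)$ over all simple Lagrangian invariant subspaces of real Hamiltonian matrices for which $A$ has $n_+$ eigenvalues in the right half-plane and $n_-$ in the left one, counted with multiplicity.

\begin{theorem}
\label{teo:2}
Let $n=n_++n_-$ and $\nu=\min\{n_+,n_-\}$. Then:
\\
1) $\rho(n_+,n_-)=1$ if $\nu=0$, and $\rho(n_+,n_-)\le7$ if $\nu=1$;
\\
2) $\rho(2,2)<\infty$;
\\
3) $\rho(n_+,n_-)=\infty$ if $\nu\ge2$ and $n\ge5$.
\end{theorem}

The case $\nu=0$ is due to Byers and Nash \cite{ByN87}.

\proof
By continuity we may assume that $A$ has simple eigenvalues, with projectors $P_\lambda$. Then $L_A^{-1}(X)=\sum P_\lambda XP_\mu^T/(\lambda+\mu)$. This map commutes with transposition, and its Choi form is
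\[
\beta(U,U)=\sum_{\lambda,\mu}\frac{m(\lambda)\,\overline{m(\mu)}}{\lambda+\bar\mu}\;,\qquad m(\lambda)=\Tr(U^TP_\lambda)\;.
\]

1) By the inertia theorem \cite{OS62}, a Hermitian matrix $G$ has the same inertia as $D$ if $DG+GD^*$ is positive definite. We apply it to $D=\mathrm{diag}(\lambda)$ and $G=[1/(\lambda+\bar\mu)]+\varepsilon\,\mathrm{diag}(1/(2\Re\lambda))$, and let $\varepsilon\downarrow0$. It follows that $\beta$ has at most $n_+$ positive and $n_-$ negative squares. Proposition \ref{prop:1} gives the claim.

2) Suppose that $\rho(2,2)=\infty$. Then there are matrices $A_k$ of order four, with simple eigenvalues, such that $L_{A_k}^{-1}/\|L_{A_k}^{-1}\|$ converges to a map $\Phi\ne0$ satisfying \eqref{alt}. Define slices by $b(u,v;u',v')=u'^TR(u,v)v'$. Those of $L_{A_k}^{-1}$ belong to the four-dimensional space of real polynomials in $A_k$. Along a subsequence these spaces converge to a four-dimensional space of commuting matrices, which contains $I$ and the slices of $\Phi$. By the computation \eqref{nil}, the slices of $\Phi$ are nilpotent. As they commute, their span does not contain $I$, so it has dimension at most three. But this dimension is the rank of the Choi form of $\Phi$. That rank is at least four, because $X\mapsto P^T\Phi(P'XP'^T)P$ is a nonzero map \eqref{det} for suitable $4\times2$ matrices $P,P'$. This is a contradiction.

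3) Changing the sign of $A$, we may assume $n_+\ge3$. Let
\[
A=\mathrm{diag}(\lambda_1,\dots,\lambda_n)=\mathrm{diag}(1+\tau,\,-1,\,2-\tau,\,-2,\,3,\,\pm6,\dots,\pm n)\;,
\]
with $\tau>0$ small and the last $n-5$ signs chosen to give the inertia $(n_+,n_-)$. Define the $n\times2$ matrices $P,P'$ by
\[
P^T=\begin{pmatrix}1&0&1&0&-1&0&\cdots&0\\0&1&0&1&-1&0&\cdots&0\end{pmatrix},\qquad
P'^T=\begin{pmatrix}1&0&0&1&1&0&\cdots&0\\0&1&1&0&1&0&\cdots&0\end{pmatrix}.
\]
They have rank two and $P^TP'=0$. Hence there is an invertible $M$ whose first two columns form $P'$, and such that rows $3$ and $4$ of $M^{-1}$ form $P^T$. Put $M_t=M\,\mathrm{diag}(t,t,t^{-1},t^{-1},1,\dots,1)$ and $A_t=M_t^{-1}AM_t$. Then
\[
L_{A_t}^{-1}(X)=M_t^{-1}L_A^{-1}(M_tXM_t^T)M_t^{-T}\;.
\]
As $t\to\infty$, the matrices $t^{-1}M_t$ and $t^{-1}M_t^{-1}$ tend to $P'$ and $P^T$, padded with zeros. Therefore $t^{-4}\|L_{A_t}^{-1}\|\to\|\Psi_\tau\|$ and $t^{-4}\|L_{A_t}^{-1}\|_\rms\to\|\Psi_\tau\|_\rms$, where, for $X\in\bb R^{2\times2}$,
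\[
\Psi_\tau(X)=P^TL_A^{-1}(P'XP'^T)P=\sum_{i,j}\frac{N_iXN_j^T}{\lambda_i+\lambda_j}\;,\qquad N_i=P^TE_{ii}P'\;.
\]
We have $N_1=E_{11}$, $N_2=E_{22}$, $N_3=E_{12}$, $N_4=E_{21}$. The only denominators that vanish with $\tau$ are $\lambda_1+\lambda_2=\tau$ and $\lambda_3+\lambda_4=-\tau$. Thus
\[
\lim_{\tau\to0}\tau\Psi_\tau(X)=E_{11}XE_{22}+E_{22}XE_{11}-E_{12}XE_{12}-E_{21}XE_{21}=X-X^T\;.
\]
Hence $\|\Psi_\tau\|_\rms/\|\Psi_\tau\|\to0$, which proves 3).
\qed

\medskip
A large gain requires a subspace that is ill conditioned even under structured perturbations. This holds in every order, and also for subspaces that are not Lagrangian.

\begin{theorem}
\label{teo:3}
For every simple invariant subspace $\mc X$ of a real Hamiltonian matrix $H$,
\[
c(\mc X)\le\sqrt2\,c_{\mc H}(\mc X)+4\,\|H\|_2\,c_{\mc H}(\mc X)^2\;.
\]
\end{theorem}

\proof
Write $c$, $c_{\mc H}$ for the two condition numbers, $h=\|H\|_2$, and $[H,N]=HN-NH$. Let $\mc N$ be the space of matrices $N=QYQ_\perp^T$. We have $HN=QAYQ_\perp^T$ and $NH=QYBQ_\perp^T$, so both belong to $\mc N$. If $T(Z)=Q_\perp^TEQ$, then
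\[
\Tr(NE)=\Tr\big(Y\,T(Z)\big)=-\Tr\big((AY-YB)Z\big)\;.
\]
Hence $Y\mapsto AY-YB$ has the same singular values as $T$. Maximizing over $E\in\mc H$ of unit norm, and recalling that $\mc H$ is closed under transposition, we also get
\begin{equation}
\label{dual}
\|N|_{\mc H}\|_F\le c_{\mc H}\,\|[H,N]\|_F\qquad\text{for all }N\in\mc N\;.
\end{equation}

Choose $N\in\mc N$ with $\|N\|_F=1$ and $\|[H,N]\|_F=1/c$, and let $N'=HN+NH\in\mc N$. Since $\|[H,N']\|_F\le2h/c$, the Hamiltonian part of $N'$ has norm at most $2hc_{\mc H}/c$ by \eqref{dual}. Its skew-Hamiltonian part is $H(N|_{\mc H})+(N|_{\mc H})H$, which satisfies the same bound by \eqref{dual} applied to $N$. Therefore
\[
2\|HN\|_F^2+2\|NH\|_F^2=\|N'\|_F^2+\|[H,N]\|_F^2\le\frac{8h^2c_{\mc H}^2+1}{c^2}\;.
\]
Let $N=\sum_i\sigma_iu_iv_i^T$ be a singular value decomposition with $\sigma_i>0$, so that $u_iv_i^T\in\mc N$ and $\sum_i\sigma_i^2=1$. The left-hand side equals $2\sum_i\sigma_i^2(\|Hu_i\|_2^2+\|H^Tv_i\|_2^2)$. Hence, for some $i$,
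\[
\|[H,u_iv_i^T]\|_F^2\le\frac{8h^2c_{\mc H}^2+1}{c^2}\;.
\]
Finally we use the rank-one identity of \cite{BuN12}. As $X|_{\mc H}=\frac12(X+JX^TJ)$, unit vectors satisfy $\|(uv^T)|_{\mc H}\|_F^2=\frac12(1+\omega(u,v)^2)\ge\frac12$. Applying \eqref{dual} to $u_iv_i^T$ gives $c^2\le2c_{\mc H}^2+16h^2c_{\mc H}^4$, and the claim follows.
\qed

\begin{remark}
\label{rem:3}
If $\|H\|_2=1$ then $c(\mc X)\ge1/2$. Theorem \ref{teo:3} thus bounds $c_{\mc H}(\mc X)$ from below by an absolute constant times $c(\mc X)^{1/2}$.
\end{remark}

\section{Examples}
\label{sec:4}

\noindent{\bf Example 4.1.} For $f(z)=z/(z^2+s)$, with $s$ real,
\[
f[\lambda,-\mu]=\frac{\lambda\mu+s}{(\lambda^2+s)(\mu^2+s)}\;.
\]
Thus $g$ has one positive square on odd weights and, for $s\ne0$, one square with the sign of $s$ on even weights. With $a_k=(k+\frac12)\pi$ we have
\begin{gather*}
\mathrm{sign}(\Re z)=\frac2\pi\int_0^\infty\frac{z\,da}{z^2+a^2}\;,\\
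\tanh z=\sum_{k\ge0}\frac{2z}{z^2+a_k^2}\;,\qquad
\tan z=-\sum_{k\ge0}\frac{2z}{z^2-a_k^2}\;.
\end{gather*}
For the first two functions $g$ is positive semidefinite, so the matrix sign function and $\tanh$ have gain one. For the third, the linear independence of the partial fractions gives $\iota(\tan)=(0,\infty,\infty,0)$. This function is not critical and $\nu(\tan)=\infty$. Hence $\gamma_n(\tan)\le Cn$ and $\gamma_n(\tan)\to\infty$.

\medskip
\noindent{\bf Example 4.2.} Let $f(z)=\sum_jf_jz^j$ be an odd real polynomial of degree $2k+1\ge3$. In terms of the moments $m_i=\sum_\lambda\lambda^im(\lambda)$, finitely many of which can be prescribed freely,
\[
g(m,m)=\sum_{i+j\le2k}(-1)^jf_{i+j+1}\,m_im_j\;.
\]
On odd weights this is a form in $m_1,m_3,\dots,m_{2k-1}$, and on balanced even weights it is a form in $m_2,m_4,\dots,m_{2k-2}$. Their matrices are nonsingular and anti-triangular, of orders $k$ and $k-1$. For such a matrix the numbers of positive and negative eigenvalues differ by at most one. So $f$ is critical if and only if $k\ge3$. The gain is therefore bounded by an absolute constant for degree at most five, and it is unbounded in a fixed order for degree at least seven.

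\medskip
\noindent{\bf Example 4.3.} Let $f=\exp$ and $\Omega=\bb C$, so that $f[\lambda,-\mu]=\int_0^1\rme^{(1-s)\lambda-s\mu}\,ds$. For $k=1,\dots,8$, let $m^{(k)}$ be the even weight equal to $1/2$ at $\pm\rmi k\pi$ and to zero elsewhere. Then
\[
g(m^{(k)},m^{(l)})=\int_0^1\cos\big(k\pi(1-s)\big)\cos(l\pi s)\,ds=\frac{(-1)^k}2\,\delta_{kl}\;.
\]
The balanced combinations of the $m^{(k)}$ with $k$ even [odd] form a positive [negative] definite space of dimension three. Hence the model form \eqref{vol} can be written as in Proposition \ref{prop:2}, with $m_U=0$ for symmetric $U$ and $|\Lambda|=16$. The gain of the exponential is thus unbounded on the diagonalizable real Hamiltonian matrices of order $128$ with spectrum $\{\pm\rmi\pi,\dots,\pm8\rmi\pi\}$. By contrast, unstructured analysis is sufficient for simple purely imaginary eigenvalues \cite{BuN12}.

\medskip
\noindent{\bf Example 4.4.} Let $0<t<1$ and, with indices modulo $11$, define $A$ by
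\[
Ae_i=a_ie_{i+1}\;,\qquad a_i=t^{\alpha_i}\;,\qquad(\alpha_0,\dots,\alpha_{10})=(1,1,1,2,0,1,1,0,2,0,0)\;.
\]
Let $H=\mathrm{diag}(A,-A^T)$, so that $\|H\|_2=1$, and let $\mc X$ be the span of the first eleven coordinate vectors. The eigenvalues of $A$ solve $\lambda^{11}=t^9$, hence $\mc X$ is simple. We claim that, as $t\to0$,
\begin{equation}
\label{34}
c(\mc X)\asymp t^{-4}\;,\qquad c_{\mc H}(\mc X)\asymp t^{-3}\;.
\end{equation}

For a residue $j$ and $0\le k\le5$, put
\[
X_k=E_{j-k,j+k}\pm E_{j+k,j-k}\;,\qquad Y_k=E_{j-k,j+k+1}\pm E_{j+k+1,j-k}\;.
\]
With the minus sign, $X_0=Y_5=0$. As $j$ and $k$ vary, the nonzero $X_k$ form an orthogonal basis of the symmetric or of the skew-symmetric matrices, according to the sign, and so do the nonzero $Y_k$. We have $L_AX_k=a_{j-k}Y_{k-1}+a_{j+k}Y_k$ for $k\ge1$, and $L_AX_0=2a_jY_0$ in the symmetric case. Inverting these bidiagonal systems, we find that the nonzero entries of $L_A^{-1}$ are, up to constant factors,
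\begin{align*}
&\frac{a_{j-l}\cdots a_{j-k-1}}{a_{j+k}\cdots a_{j+l}}\;,\quad 0\le k\le l\le5\;,&&\text{on symmetric matrices,}\\
&\frac{a_{j+k}\cdots a_{j+l-1}}{a_{j-l}\cdots a_{j-k}}\;,\quad 1\le k\le l\le5\;,&&\text{on skew-symmetric matrices.}
\end{align*}
In each entry the numerator runs over an arc of $\ell=l-k$ consecutive indices, and the denominator over a disjoint arc of $\ell+1$ indices. For $\ell\ge1$, the gaps between the two arcs have even length in the symmetric case and odd length in the skew-symmetric case. The extreme sums of the $\alpha_i$ over arcs are listed in Table \ref{tab1}.

\begin{table}[tbh!]
\begin{center}
\begin{tabular}{l|cccccc}
$\ell$&0&1&2&3&4&5\\
\hline
largest sum over $\ell+1$ consecutive indices&2&3&4&5&5&6\\
smallest sum over $\ell$ consecutive indices&0&0&0&1&2&3
\end{tabular}
\end{center}
\caption{Example 4.4. Extreme sums of the exponents $\alpha_i$.}\label{tab1}
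\end{table}

An entry can exceed the order $t^{-3}$ only if $\ell\in\{2,3\}$ and both extremes are attained. For $\ell=3$ they are attained only by the arcs $\{0,1,2,3\}$ and $\{9,10,0\}$, which are not disjoint. For $\ell=2$ they are attained only by $\{1,2,3\}$ and $\{9,10\}$, whose gaps have lengths $5$ and $1$. This gives one entry of order $t^{-4}$, in the skew-symmetric case. In the symmetric case the arc $\{0,\dots,5\}$ and its complement give the order $t^{-3}$. Together with \eqref{lyap}, this proves \eqref{34}.

\section{Conclusions}
\label{sec:5}

The real Hamiltonian structure improves the conditioning of a simple eigenvalue by at most a factor two, but it can improve that of a matrix function or of a Lagrangian invariant subspace by an arbitrary factor. Theorem \ref{teo:1} identifies the odd functions for which this happens, and Theorem \ref{teo:2} identifies the inertias. In these cases the first-order error bound of a strongly backward stable algorithm can be smaller than that of a backward stable one by any factor.

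Some quantitative questions remain open. For $\|H\|_2=1$, the best exponent $\theta$ in a bound $c(\mc X)\le C\,c_{\mc H}(\mc X)^\theta$ lies between $4/3$ and $2$, by Example 4.4 and Theorem \ref{teo:3}; we have not determined it. For noncritical functions, we have only located the order of $\sup_n\gamma_n(f)$ between $\sqrt{1+\nu(f)}$ and $1+\nu(f)$. The constants $C_0$ and $\rho(2,2)$ come from compactness arguments and are not explicit.

\begin{thebibliography}{BKM05}

\bibitem[ANT19]{ANT19}
B.~Arslan, V.~Noferini, and F.~Tisseur, The structured condition number of a differentiable map between matrix manifolds, with applications, SIAM J. Matrix Anal. Appl., 40 (2019), pp.~774--799.

\bibitem[BKM05]{BKM05}
P.~Benner, D.~Kressner, and V.~Mehrmann, Skew-Hamiltonian and Hamiltonian eigenvalue problems: theory, algorithms and applications, in Proceedings of the Conference on Applied Mathematics and Scientific Computing, Springer, 2005, pp.~3--39.

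\bibitem[B87]{B87}
J.~R.~Bunch, The weak and strong stability of algorithms in numerical linear algebra, Linear Algebra Appl., 88/89 (1987), pp.~49--66.

\bibitem[BuN12]{BuN12}
P.~Butt\`a, S.~Noschese, Structured conditioning of Hamiltonian eigenvalue problems, arXiv:1205.4500, 2012.

\bibitem[BK06]{BK06}
R.~Byers, D.~Kressner, Structured condition numbers for invariant subspaces, SIAM J. Matrix Anal. Appl., 28 (2006), pp.~326--347.

\bibitem[ByN87]{ByN87}
R.~Byers, S.~Nash, On the singular ``vectors'' of the Lyapunov operator, SIAM J. Algebraic Discrete Methods, 8 (1987), pp.~59--66.

\bibitem[C75]{C75}
M.-D.~Choi, Completely positive linear maps on complex matrices, Linear Algebra Appl., 10 (1975), pp.~285--290.

\bibitem[D04]{D04}
P.~I.~Davies, Structured conditioning of matrix functions, Electron. J. Linear Algebra, 11 (2004), pp.~132--161.

\bibitem[H80]{H80}
S.~Heinrich, Ultraproducts in Banach space theory, J. Reine Angew. Math., 313 (1980), pp.~72--104.

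\bibitem[H08]{H08}
N.~J.~Higham, Functions of Matrices: Theory and Computation, SIAM, 2008.

\bibitem[KKT06]{KKT06}
M.~Karow, D.~Kressner, and F.~Tisseur, Structured eigenvalue condition numbers, SIAM J. Matrix Anal. Appl., 28 (2006), pp.~1052--1068.

\bibitem[KL77]{KL77}
M.~G.~Kre\u\i n, H.~Langer, \"Uber einige Fortsetzungsprobleme, die eng mit der Theorie hermitescher Operatoren im Raume $\Pi_\kappa$ zusammenh\"angen, I, Math. Nachr., 77 (1977), pp.~187--236.

\bibitem[KV26]{KV26}
D.~Kressner, B.~Vandereycken, A counterexample to the symmetric-maximizer conjecture for Lyapunov operators, arXiv:2608.20875, 2026.

\bibitem[OS62]{OS62}
A.~Ostrowski, H.~Schneider, Some theorems on the inertia of general matrices, J. Math. Anal. Appl., 4 (1962), pp.~72--84.

\end{thebibliography}
\end{document}
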